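# A Short Proof of Selection Consistency for the Composite Likelihood Bayesian Information Criterion

Claude

*Autonomous unpublished manuscript*

Gao and Song (2010) gave conditions under which a composite likelihood version of the Bayes information criterion identifies the true model among models of bounded size, when the number of candidate parameters grows polynomially with the sample size. We give a short, self-contained proof of their result, with the same threshold for the penalty. Jensen's inequality bounds the maximized likelihood ratio by an integral whose expectation factorizes over the observations. The resulting tail bound serves for both under-fitting and over-fitting, and requires no third derivatives. We use the original regularity conditions, with two of them required to hold uniformly: a second-moment bound, over a neighborhood, and consistency of the estimators, over the models. Examples show that the result fails if either uniformity is dropped.

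KEY WORDS: Consistency; Exponential inequality; Extended BIC; Model selection; Pseudo-likelihood.

## 1. INTRODUCTION

When a joint density is too costly to evaluate, inference can be based on a product of low-dimensional densities, called a composite likelihood (Lindsay 1988). Varin and Vidoni (2005) adapted Akaike's criterion to this setting. Gao and Song (2010) adapted the Bayes information criterion (BIC) of Schwarz (1978), in the extended form of Chen and Chen (2008). Their main result is that the resulting CL-BIC is selection-consistent for models of bounded size when there are $P=O(n^\kappa)$ candidate parameters and the tuning constant satisfies $\gamma>\varpi-1/(2\kappa)$. Here $\varpi$ measures the spread of certain eigenvalues.

The established route to such results has two stages, as described by Gao and Carroll (2017). The likelihood ratio is first approximated by a quadratic form in the score, uniformly over the models. This calls for a uniform rate for the estimators and control of third derivatives. A sharp deviation bound for the quadratic form is then applied. For generalized linear models, Chen and Chen (2012) and Foygel and Drton (2011) obtain that bound from a finite net of directions. Gao and Carroll, who allow the model size to grow at the price of a larger penalty constant, use the inequality of Spokoiny and Zhilova (2013). We have not seen the online supplement containing the proofs of Gao and Song, so our comparison is with these later arguments.

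We dispense with both stages by bounding an exponential moment of the maximized likelihood ratio directly. That aim goes back to Ibragimov and Khas'minskii (1981), and Golubev and Spokoiny (2009) achieved it for general contrasts through local entropy bounds. Sobolev's inequality is another familiar way to control such maxima (Yoshida 2021, remark 2.2). Our Lemma 1 is an exponential variant of it, proved by the averaging along rays that underlies Morrey's inequality (Evans 2010, section 5.6.2). Its useful feature is that the gradient enters linearly in the exponent. Independence then reduces the problem to one moment generating function, for one observation, at a nonrandom parameter value. We use no net, chaining argument, expansion of an estimator, or quoted concentration theorem.

This article has two goals: (1) to prove the theorems of Gao and Song in this way, for the full range of $\gamma$ and without concavity; and (2) to make precise the uniformity that they need. The second goal is unavoidable. Taken literally, the printed conditions are contradictory. Once a normalization is corrected, they admit counterexamples, unless a second-moment bound holds on a neighborhood and the estimators are consistent simultaneously. We therefore assume these two properties. The latter is automatic for concave likelihoods and for local maximizers.

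Section 2 defines the criterion, and Section 3 states the assumptions and results. Section 4 gives the counterexamples, and Section 5 closes with some remarks. The Appendix contains the complete proof.

## 2. COMPOSITE LIKELIHOOD BAYESIAN INFORMATION CRITERION

### 2.1 Composite Likelihood

Let $Y_1,\dots,Y_n$ be independent and identically distributed units, and let $\theta\in\mathbb R^P$. The composite log-likelihood is

$$\mathrm{cl}(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\sum_A w_A\log f_A(Y_i;\theta),$$

where the $f_A$ are marginal or conditional densities and $w_A\ge0$. The signed weights in section 4.3 of Gao and Song come from conditional densities and are thus covered. Probabilities and expectations refer to the true distribution, which may depend on $n$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

### 2.2 Bayes Information Criterion

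A model $s\subseteq\{1,\dots,P\}$ has $d_s$ free coordinates, ranging over $\Theta_s$, and the other coordinates are fixed at known values. The model space is $\mathcal S=\{s:1\le d_s\le K\}$, with $K$ fixed, and $P=O(n^\kappa)$ for some $\kappa>0$. Let $T\in\mathcal S$ be the true model. The under-fitting and over-fitting models form the sets $S_-=\{s\in\mathcal S:s\not\supseteq T\}$ and $S_+=\{s\in\mathcal S:s\supsetneq T\}$.

Let $\hat\theta_s$ maximize $\mathrm{cl}$, and let $\theta_{s,0}$ maximize $\mathrm E\ell_1$, over $\Theta_s$. Assumption 2 below makes $\theta_{s,0}$ unique, so the information inequality gives

$$\theta_{s,0}=\theta_{T,0}\qquad\text{for } s\in S_+ .\tag{1}$$

The form of $\ell_i$ enters our proofs only through (1). With derivatives taken in the coordinates of $s$, put

$$H_s=-\mathrm E\nabla^2\ell_1(\theta_{s,0}),\qquad V_s=\operatorname{var}\{\nabla\ell_1(\theta_{s,0})\},\qquad d_s^*=\operatorname{tr}(H_s^{-1}V_s).$$

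For fixed $\gamma\ge0$, the criterion of Gao and Song is

$$\text{CL-BIC}(s)=-2\,\mathrm{cl}(\hat\theta_s)+d_s^*a_n,\qquad a_n=\log n+2\gamma\log P.$$

## 3. MODEL SELECTION CONSISTENCY

The constants below do not depend on $n$ or $s$. A random variable satisfies the *cumulant condition* if it is constant, or if the cumulant generating function $g$ of its standardized version is finite and satisfies $|g'''(t)|\le C_0$ for $|t|\le\delta$. Let $\Lambda_s=\mathrm{cl}(\theta_{T,0})-\mathrm{cl}(\theta_{s,0})$, with mean $\Delta_s$ and standard deviation $\nu_s$.

*Assumption 1.* Each $\Theta_s$ is compact, and $\ell_1$ is twice continuously differentiable on it.

*Assumption 2.* (a) For each $s$, an integrable function dominates $\ell_1$, the products of two of its first derivatives, and its second derivatives, on $\Theta_s$. (b) The maximizer $\theta_{s,0}$ is unique and interior.

*Assumption 3.* $\max_{s\in\mathcal S}\|\hat\theta_s-\theta_{s,0}\|\to0$ in probability.

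*Assumption 4.* As $n\to\infty$,

$$\min_{s\in S_-}\frac{\Delta_s}{\nu_s\sqrt{\log n}}\to\infty,\qquad \liminf_n\min_{s\in S_-}\frac{\nu_s}{\sqrt{\log n}}>0.$$

*Assumption 5.* For some $\zeta>0$, each $\Theta_s$ contains the cube $B_s=\{\theta_s:\|\theta_s-\theta_{s,0}\|\le\zeta\}$, and the following hold.

(a) The first derivatives of $\ell_1$ at $\theta_{s,0}$, and its second derivatives at each point of $B_s$, have second moments at most $C_1$.

(b) The eigenvalues of $H_s$ and $V_s$ are at least $C_2>0$.

(c) For each $\phi>0$ there is $\eta>0$ such that, for all $j,k\in s$ and $\|\theta_s-\theta_{s,0}\|\le\eta$,

$$(1-\phi)|(H_s)_{jk}|\le|\mathrm E\,\partial_j\partial_k\ell_1(\theta_s)|\le(1+\phi)|(H_s)_{jk}|.$$

*Assumption 6.* The cumulant condition holds for (a) the derivatives in Assumption 5(a), and (b) $\ell_1(\theta_{T,0})-\ell_1(\theta_{s,0})$, $s\in S_-$.

These are Assumptions 1–4, A.1, and A.2 of Gao and Song, with several requirements deleted, among them asymptotic normality and everything concerning third derivatives. Three points differ from the printed text.

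First, the moments in Assumption 5(a) are those of a single unit. The printed bound is on $n^{-1}\mathrm E\{(\partial_j^2\mathrm{cl})^2\}$. This quantity is at least $nC_2^2$ under Assumption 5(b), so the printed bound cannot hold.

Second, Assumption 5(a) bounds the second derivatives on $B_s$, where the original cumulant condition is imposed, and not only at its center. By Minkowski's inequality, this follows from the bound at the center if the third derivatives have bounded second moments on $B_s$, as Gao and Carroll (2017) assume.

Third, consistency in Assumption 3 is simultaneous over $\mathcal S$. Section 4 shows that neither of these last two points can be given up.

*Theorem 1.* Under Assumptions 1–6, as $n\to\infty$,

$$\Pr\Big\{\min_{s\in S_-}\text{CL-BIC}(s)>\text{CL-BIC}(T)\Big\}\to1.$$

For over-fitting we need the matrices introduced by Gao and Song. If $s\in S_+$, let $N_s$ be the $d_s\times d_s$ matrix with $H_T^{-1}$ in the rows and columns of $T$ and zeros elsewhere. For other $s$, let $N_s=0$. Put $M_s=H_s^{-1}-N_s$. Let $\lambda_s$ be the largest, and $\bar\lambda_s$ the average, of the nonzero eigenvalues of $M_s^{1/2}V_sM_s^{1/2}$, and define

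$$\varpi=\limsup_{n\to\infty}\max_{s\in S_+}\lambda_s/\bar\lambda_s .$$

*Theorem 2.* Under Assumptions 1–3, 5, and 6(a), if $\gamma>\varpi-1/(2\kappa)$, then as $n\to\infty$,

$$\Pr\Big\{\min_{s\in S_+}\text{CL-BIC}(s)>\text{CL-BIC}(T)\Big\}\to1.$$

Both theorems follow from one bound. Write $U_s=\nabla\mathrm{cl}(\theta_{s,0})$ and $Q=n^{-1}U_T'H_T^{-1}U_T$. The variable $Q$ is the same for all models, so it will not enter any union bound.

*Proposition 1.* Suppose that Assumptions 1, 2, 5, and 6(a) hold, and fix $0<\epsilon\le1/4$. There are constants $r,C>0$ with the following property. For all $n\ge r^{-2}$ and $s\in\mathcal S$, there is a random variable $R_s$ such that

$$2\{\mathrm{cl}(\theta_{s,0}+h)-\mathrm{cl}(\theta_{s,0})\}\le R_s+Q/\epsilon-\epsilon n\,h'H_sh\qquad\text{for all }\|h\|\le r,\tag{2}$$

and

$$\Pr(R_s\ge x)\le C\exp\{-(1-3\epsilon)x/(2\lambda_s)\}\qquad\text{for all }x.\tag{3}$$

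The same bound locates the estimators.

*Corollary 1.* Under Assumptions 1, 2, 5, and 6(a), there is $r_0>0$ such that, with probability tending to one, the following holds for all $s\in\mathcal S$. Every maximizer of $\mathrm{cl}$ over $\|\theta_s-\theta_{s,0}\|\le r_0$ lies within $C\sqrt{(\log n)/n}$ of $\theta_{s,0}$ and solves the score equation. Assumption 3 may be omitted from Theorems 1 and 2 if $\hat\theta_s$ is taken to be such a local maximizer. It may also be omitted if each $\Theta_s$ is convex and $\mathrm{cl}$ is concave on it.

## 4. TWO EXAMPLES

Take $P=n$, $K=2$, and $\Theta_s=[-3,3]^{d_s}$, with excluded coordinates set to zero. A unit consists of independent blocks

$$Y^{(1)}\sim\mathrm N(\theta_1,1),\qquad Y^{(j)}\sim\mathrm N_{k_j}\big(\theta_jz_j(\theta_j),I\big),\quad j=2,\dots,n,$$

and the composite likelihood is the product of their densities. The true parameter is $(1,0,\dots,0)$, so $T=\{1\}$.

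Given $k_j\ge2$ and $0<q_j\le1$, let $z_j$ be a smooth curve on the unit sphere of $\mathbb R^{k_j}$ that is constant on $[-q_j/2,q_j/2]$. On $[q_j,2q_j]$ let it pass through a finite set so fine that every unit vector has inner product at least $1/2$ with some point of the set. With $G_j=\sum_iY_i^{(j)}$, the contribution of block $j\ge2$ to $\mathrm{cl}$ is, up to a constant,

$$\theta_jz_j(\theta_j)'G_j-n\theta_j^2/2.\tag{4}$$

All the conditions of Gao and Song hold, with moments read per unit:

- The function $\mathrm E\ell_1$ is quadratic, $H_s=V_s=I$, and $\varpi=1$.
- All log-likelihood ratios and derivatives are normal or constant. At $\theta_{s,0}$, the first derivatives are standard normal, the Hessian is $-I$, and the third derivatives vanish.
- For $s\in S_-$, we have $\Delta_s=n/2$ and $\nu_s^2=n$.
- By (4), $|\hat\theta_j|\le2|G_j|/n$. For fixed $j$, the estimator is therefore consistent, and it equals a normal sample mean with probability tending to one.

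However, adding the last coordinate to $T$ raises the maximum of $\mathrm{cl}$ by at least

$$q_n|G_n|/2-2nq_n^2,\tag{5}$$

and $|G_n|^2/n$ has the $\chi^2_{k_n}$ distribution.

*Example 1.* Let $k_j=\lceil j^{1/2}\rceil$ and $q_j=j^{-1/2}$. Then (5) equals $n^{1/4}\{1/2+o_p(1)\}$. The chi-square tail bound gives $\max_j|G_j|/n=O_p(n^{-1/4})$, so Assumption 3 holds. Only the extension of Assumption 5(a) from $\theta_{s,0}$ to $B_s$ fails.

*Example 2.* Let $k_j=j^2$ and $q_j=1$. Then (5) equals $n^{3/2}\{1/2+o_p(1)\}$. Assumption 5 holds with $\zeta=1/2$. Only the simultaneity in Assumption 3 fails.

In both examples the extra penalty is $O(\log n)$. Hence, for every $\gamma$, CL-BIC prefers $\{1,n\}$ to $T$ with probability tending to one, and the conclusion of Theorem 2 is false.

## 5. CONCLUDING REMARKS

Proposition 1 does not involve $P$, and its tail bound holds at every level $x$. The proof of Theorem 2 therefore applies to any growth rate of $P$ when $\gamma>\varpi$, provided that the assumptions of that theorem hold. Our constants depend on $K$, and we make no claim about the growing model sizes treated by Gao and Carroll (2017). As in the theorems of Gao and Song, the penalty uses the population quantity $d_s^*$.

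## APPENDIX

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\epsilon$, but not on $n$ or $s$.

### A.1 Consequences of the Assumptions

*Moments.* Let $\|Z\|_\psi=\inf\{a>0:\mathrm Ee^{|Z|/a}\le2\}$. This is a norm, and Jensen's inequality gives $\|\int_0^1Z_v\,dv\|_\psi\le\sup_v\|Z_v\|_\psi$. Since $\mathrm E|Z|^k\le k!\,\|Z\|_\psi^k$, the exponential series gives

$$\log\mathrm Ee^Z\le\mathrm EZ+\tfrac12\mathrm EZ^2+2\|Z\|_\psi^3\qquad\text{if }\|Z\|_\psi\le\tfrac12.\tag{A.1}$$

The cumulant condition implies $g(t)\le Ct^2$ for $|t|\le\delta$, so the standardized variable has bounded $\psi$-norm. Hence the derivatives in Assumption 5(a) have $\psi$-norm at most $C$.

*Means.* By Assumption 2, $\mathrm E\nabla\ell_1(\theta_{s,0})=0$ and $\mathrm E\nabla^2\ell_1$ is continuous. By Assumption 5(c) with $\phi<1$, no entry of $\mathrm E\nabla^2\ell_1$ changes sign on the cube of radius $\eta$. That assumption therefore yields

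$$\omega(r):=\sup_{n,\,s,\,\|h\|\le r}\|\mathrm E\nabla^2\ell_1(\theta_{s,0}+h)+H_s\|\to0\qquad\text{as }r\to0.\tag{A.2}$$

*Matrices.* The eigenvalues of $H_s$ and $V_s$ lie in $[c,C]$, so $0<d_s^*\le C$. For $s\in S_+$, (1) shows that $H_T$ and $V_T$ are the $T$-blocks of $H_s$ and $V_s$. Thus $N_sH_sN_s=N_s$ for all $s$, and $H_s^{1/2}N_sH_s^{1/2}$ and $H_s^{1/2}M_sH_s^{1/2}$ are complementary orthogonal projections. In particular,

$$0\preceq M_s\preceq H_s^{-1},\qquad 0\preceq N_s\preceq H_s^{-1}.$$

The nonzero eigenvalues of $M_s^{1/2}V_sM_s^{1/2}$ are those of $H_s^{-1/2}V_sH_s^{-1/2}$ compressed to the range of the second projection. Hence $c\le\bar\lambda_s\le\lambda_s\le C$. For $s\in S_+$ this range has dimension $m=d_s-d_T$, and

$$d_s^*-d_T^*=\operatorname{tr}(M_sV_s)=m\bar\lambda_s.\tag{A.3}$$

### A.2 A Maximum Is Bounded by an Integral

*Lemma 1.* Let $X$ be continuously differentiable on $B=[-r,r]^d$, and let $0<\tau\le r$. Then

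$$\max_Be^X\le(e/\tau)^d\sum_{\sigma\in\{-\tau,\tau\}^d}\int_B\exp\{X(h)+\sigma'\nabla X(h)\}\,dh.$$

*Proof.* Put $F=X+\tau\sum_j|\partial_jX|=\max_\sigma(X+\sigma'\nabla X)$. Fix $x\in B$, and take a cube $W$ of side $\tau$ with $0\in W$ and $x+W\subseteq B$. For $w\in W$,

$$X(x)=\int_0^1\frac{d}{dv}\{(v-1)X(x+vw)\}\,dv\le\int_0^1F(x+vw)\,dv.$$

Average over $w\in W$. For fixed $v$, the point $x+vw$ is uniform on a subset of $B$ of volume $(v\tau)^d$. Jensen's inequality therefore gives

$$X(x)\le\int_0^1\log\Big\{(v\tau)^{-d}\int_Be^F\Big\}dv=\log\Big\{(e/\tau)^d\int_Be^F\Big\}.$$

Finally, bound the maximum over $\sigma$ in $e^F$ by the sum. ∎

### A.3 Proof of Proposition 1

We drop the subscript $s$ and write $\theta_0=\theta_{s,0}$ and $u_i=\nabla\ell_i(\theta_0)$. Let $B=[-r,r]^d$, with $r\le\min(\zeta,1)$ to be chosen. Define

$$\xi_i(h)=\ell_i(\theta_0+h)-\ell_i(\theta_0)-u_i'NHh+\epsilon h'Hh,\qquad R=2\max_{h\in B}\sum_{i=1}^n\xi_i(h).$$

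Since $0\preceq N\preceq H^{-1}$ and $U'NU/n$ equals either $Q$ or $0$,

$$2U'NHh\le\frac{U'NU}{\epsilon n}+\epsilon n\,h'HNHh\le Q/\epsilon+\epsilon n\,h'Hh.$$

This proves (2).

For (3), put $t=(1-3\epsilon)/\lambda\in[c,C]$ and $\tau=n^{-1/2}$. Apply Lemma 1 to $X=t\sum_i\xi_i$ and take expectations. By independence,

$$\mathrm Ee^{tR/2}\le(e\sqrt n)^d\sum_\sigma\int_B(\mathrm Ee^Z)^n\,dh,\qquad Z=t\{\xi_1(h)+\sigma'\nabla\xi_1(h)\}.\tag{A.4}$$

It suffices to show that, for small enough $r$,

$$\log\mathrm Ee^Z\le-c|h|^2+C/n\qquad\text{for all }h\in B\text{ and all }\sigma.\tag{A.5}$$

Indeed, each integral in (A.4) is then at most $e^C\{\pi/(cn)\}^{d/2}$. So $\mathrm Ee^{tR/2}\le C$, and Markov's inequality gives (3).

We have $\xi_1(0)=0$ and $\nabla\xi_1(0)=HMu_1$. Taylor's formula gives $Z/t=(h+\sigma)'HMu_1+\rho$, where

$$\rho=\int_0^1\{(1-v)h+\sigma\}'\{\nabla^2\ell_1(\theta_0+vh)+2\epsilon H\}h\,dv.$$

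Put $b=|h|+\tau$, so that $b\le Cr$. By Section A.1, $\|\rho\|_\psi\le Cb^2$ and $\|Z\|_\psi\le Cb$. Using $\mathrm Eu_1=0$ and (A.2) for the mean, and $HMVMH\preceq\lambda HMH\preceq\lambda H$ for the second moment, we obtain

$$\mathrm EZ\le-t(\tfrac12-\epsilon)h'Hh+C\{\omega(r)|h|^2+\tau b\},$$

$$\mathrm EZ^2\le t^2\lambda\,h'Hh+C(\tau b+b^3).$$

These constants do not depend on $r$. For small $r$, (A.1) applies. Since $t\lambda=1-3\epsilon$ and $b^3\le Cr(|h|^2+\tau^2)$, it yields

$$\log\mathrm Ee^Z\le-\tfrac12t\epsilon\,h'Hh+C\{\omega(r)+r\}|h|^2+C\tau|h|+C\tau^2.$$

The first term is at most $-3c|h|^2$ for some $c>0$. Choose $r$ so that the second is at most $c|h|^2$. The third is at most $c|h|^2+C\tau^2$. This proves (A.5). ∎

### A.4 Proofs of Theorems 1 and 2

Given $\epsilon$, take $r$ from Proposition 1. Let $\mathcal E$ be the event that $Q\le\epsilon\sqrt{\log n}$ and $\|\hat\theta_s-\theta_{s,0}\|\le r$ for all $s$. Then $\Pr(\mathcal E)\to1$, by Assumption 3 and because $\mathrm EQ=d_T^*\le C$. On $\mathcal E$, inequality (2) and $\mathrm{cl}(\hat\theta_T)\ge\mathrm{cl}(\theta_{T,0})$ give, for all $s$,

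$$\text{CL-BIC}(s)-\text{CL-BIC}(T)\ge2\Lambda_s+(d_s^*-d_T^*)a_n-R_s-\sqrt{\log n}.\tag{A.6}$$

*Proof of Theorem 1.* Take $\epsilon=1/4$. By Assumption 4, there is a sequence $L_n\to\infty$ such that, for large $n$ and all $s\in S_-$,

$$\Delta_s\ge L_n\nu_s\sqrt{\log n}\qquad\text{and}\qquad\Delta_s\ge L_n\log n.$$

Assumption 6(b) gives

$$\mathrm E\exp\{\sqrt{\log n}\,(\Delta_s-\Lambda_s)/\nu_s\}=\exp\big\{n\,g\big(-\sqrt{(\log n)/n}\big)\big\}\le n^C.$$

By Markov's inequality and (3),

$$\Pr(\Lambda_s\le\Delta_s/2)+\Pr(R_s\ge\Delta_s/2)\le n^{C-L_n/2}+Cn^{-cL_n}.$$

There are only $O(n^{\kappa K})$ models. So, with probability tending to one, neither event occurs for any $s\in S_-$. The right side of (A.6) is then at least $(L_n/2-C)\log n>0$. ∎

*Proof of Theorem 2.* Put $\beta=\gamma+1/(2\kappa)>\varpi$. Since $P=O(n^\kappa)$, we have $P\le Ce^{a_n/(2\beta)}$. Choose $\epsilon$ so small that

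$$\alpha:=\frac{1-4\epsilon}{\varpi+\epsilon}>\frac1\beta.$$

Let $s\in S_+$ and $m=d_s-d_T$. By (1), $\Lambda_s=0$. For large $n$, uniformly in $s$, we have $\lambda_s\le(\varpi+\epsilon)\bar\lambda_s$ and $\sqrt{\log n}\le\epsilon m\bar\lambda_sa_n$. By (A.3), the right side of (A.6) is therefore positive unless

$$R_s\ge(1-\epsilon)m\bar\lambda_sa_n.$$

By (3), this event has probability at most $Ce^{-\alpha ma_n/2}$. At most $P^m$ models add $m$ coordinates to $T$. The probability that the event occurs for some $s\in S_+$ is thus at most

$$C\sum_{m=1}^K\exp\{-m(\alpha-1/\beta)a_n/2\}\to0.\qquad∎$$

### A.5 Proof of Corollary 1

Let $r_0$ be the radius in Proposition 1 for $\epsilon=1/4$. By (3) and a union bound, $Q+\max_sR_s\le C\log n$ with probability tending to one. On that event, (2) shows that

$$\|h\|\le r_0\ \text{ and }\ \mathrm{cl}(\theta_{s,0}+h)\ge\mathrm{cl}(\theta_{s,0})\quad\Longrightarrow\quad|h|^2\le C(\log n)/n.$$

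For large $n$, every maximizer over the cube is therefore interior and solves the score equation. Section A.4 uses only the simultaneous consistency of the estimators and $\mathrm{cl}(\hat\theta_T)\ge\mathrm{cl}(\theta_{T,0})$, so it applies to these maximizers.

In the concave case we use the standard segment argument (Hjort and Pollard 1993). A global maximizer outside the cube would give a point on its boundary with $\mathrm{cl}\ge\mathrm{cl}(\theta_{s,0})$. The implication above excludes this, so Assumption 3 holds. ∎

## REFERENCES

Chen, J., and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection With Large Model Spaces," *Biometrika*, 95, 759–771.

——— (2012), "Extended BIC for Small-$n$-Large-$P$ Sparse GLM," *Statistica Sinica*, 22, 555–574.

Evans, L. C. (2010), *Partial Differential Equations* (2nd ed.), Providence, RI: American Mathematical Society.

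Foygel, R., and Drton, M. (2011), "Bayesian Model Choice and Information Criteria in Sparse Generalized Linear Models," arXiv:1112.5635.

Gao, X., and Carroll, R. J. (2017), "Data Integration With High Dimensionality," *Biometrika*, 104, 251–272; arXiv:1610.00667.

Gao, X., and Song, P. X.-K. (2010), "Composite Likelihood Bayesian Information Criteria for Model Selection in High-Dimensional Data," *Journal of the American Statistical Association*, 105, 1531–1540.

Golubev, Y., and Spokoiny, V. (2009), "Exponential Bounds for Minimum Contrast Estimators," *Electronic Journal of Statistics*, 3, 712–746.

Hjort, N. L., and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," technical report, University of Oslo and Yale University.

Ibragimov, I. A., and Khas'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory*, New York: Springer.

Lindsay, B. G. (1988), "Composite Likelihood Methods," *Contemporary Mathematics*, 80, 221–239.

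Schwarz, G. (1978), "Estimating the Dimension of a Model," *The Annals of Statistics*, 6, 461–464.

Spokoiny, V., and Zhilova, M. (2013), "Sharp Deviation Bounds for Quadratic Forms," *Mathematical Methods of Statistics*, 22, 100–113.

Varin, C., and Vidoni, P. (2005), "A Note on Composite Likelihood Inference and Model Selection," *Biometrika*, 92, 519–528.

Yoshida, N. (2021), "Simplified Quasi-Likelihood Analysis for a Locally Asymptotically Quadratic Random Field," arXiv:2102.12460.
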